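# Estimating the length of random Euclidean tours under arbitrary precedence constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A shortest tour through $n$ random points of the unit square has length of order $\sqrt n$. We study what replaces $\sqrt n$ when the tour must respect an arbitrary partial order, fixed before the points are drawn. Let $\Phi$ be the maximum of $\sum_u\sqrt{y_u}$, where $y_u$ is the amount of a unit flow in the precedence graph that passes through node $u$. For every placement of the points, a feasible tour of length $O(\Phi)$ can be found in polynomial time. For independent points with bounded densities, with high probability every feasible tour has length $\Omega(\Phi/\log^{1/4}n)$. The exponent $1/4$ is best possible. The two bounds extend to every fixed dimension $d\ge2$, with exponent $(d-1)/2d$.

We give two applications to uniform points in the square. With a random set $B$ of precedence pairs, the expected optimum has order $\sqrt{n+E|B|}$. For the strongest model of Gouveia, Pesneau, Ruthmair and Santos, with path-chain inequalities added, the largest ratio of expected optimum to expected LP bound over all orders is $n^{1/4}$, up to a factor $O(\log^{1/4}n)$.

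**Keywords:** traveling salesman, precedence constraints, probabilistic analysis, partial orders, network flows, integrality gap

## 1 Introduction

Consider a depot $0$ and customers $1,\dots,n$, located at points $X_0,\dots,X_n$ of $[0,1]^d$, where $d\ge2$. Let $B$ be an acyclic set of ordered pairs of customers and let $\prec$ be its transitive closure. The Precedence Constrained Traveling Salesman Problem asks for a shortest Euclidean tour that starts at the depot and visits $i$ before $j$ whenever $i\prec j$. We denote its length by OPT.

Gouveia, Pesneau, Ruthmair and Santos (2017) bound OPT from below by combining flows associated with different precedences (see also Gouveia and Pesneau, 2006; Letchford and Salazar-González, 2016). They test their models on random points with more and more precedence pairs. The optimum grows considerably with $B$, and the linear programming (LP) bounds follow it closely. This raises two questions. Which feature of a partial order determines its cost? And do the flow models capture that feature?

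For $B=\emptyset$, the optimum is $O(n^{1-1/d})$ for every placement (Few, 1955) and has this order for random points (Beardwood et al., 1959). Special structures have also been analysed, such as pickup and delivery pairs (Stein, 1978). Worst-case metric instances, in contrast, are hard to approximate (Charikar et al., 1997).

Let $h$ and $w$ be the largest sizes of a chain and of an antichain of $\prec$. For uniform points in the plane, elementary arguments give a lower bound of order $\sqrt n+h$ and, by touring the levels of the order one at a time, an upper bound of order $\sqrt{nh}$. These may differ by a factor $n^{1/4}$. We are not aware of a sharper published estimate for general orders.

Let $Y$ be the convex hull of the incidence vectors of chains. Its points record how much of a unit flow in the graph of $\prec$ passes through each node. Define

$$\Phi=\max_{y\in Y}\sum_{u=1}^n y_u^{1/d},\qquad \Lambda=\log_2\frac{2hw}{n}. \tag{1}$$

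We have $1\le\Lambda\le\log_2(2n)$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

**Theorem 1.** *Fix $d\ge2$ and let $B$ be any acyclic set of precedences.*

*a) For every placement of the nodes in $[0,1]^d$, a feasible tour of length at most $C\Phi$ can be found in polynomial time.*

*b) Let $X_0,\dots,X_n$ be independent, and let each customer have a density bounded by $\phi$. With probability at least $1-8\sqrt n\,e^{-\sqrt n/8}$, and also in expectation,*

$$\mathrm{OPT}\ \ge\ c\,\phi^{-1/d}\,\Phi\,\Lambda^{-(d-1)/(2d)}.$$

In the plane, the algorithm therefore has ratio $O(\sqrt\phi\,\log^{1/4}n)$ with high probability, even if an adversary chooses the order and the densities. For uniform points and $hw=O(n)$, the theorem gives the expected optimum up to a constant. In general the logarithm cannot be removed.

**Theorem 2.** *Let $d=2$ and let the points be independent and uniform. For infinitely many $n$ there is a disjoint union of chains with*

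$$E\,\mathrm{OPT}\le C\,\Phi\,\frac{(\log\log n)^{9/4}}{(\log n)^{1/4}}.$$

Several ideas come from other settings. Program (1) is an analogue, with a power in place of the logarithm, of the graph entropy used by Kahn and Kim (1995) for sorting. The waiting times of Section 3 are a variant of the transfer map of Stanley (1986). Summing squares over scales is a device from the theory of optimal matchings (Ajtai et al., 1984; Leighton and Shor, 1989; Talagrand, 2014).

Sections 2 and 3 prove Theorem 1, and Section 4 proves Theorem 2. Section 5 returns to the test instances and the flow models.

## 2 Creating short tours

In this section we turn an optimal flow into time windows, and the windows into a tour. We write $\kappa=1/(d-1)$, $b=2^{d-1}$ and $z(U)=\sum_{u\in U}z_u$.

### 2.1 From flows in the precedence graph and time windows ...

Fix an optimal $y$ in (1). It is positive, since single nodes are chains and $t^{1/d}$ has infinite derivative at $0$. Put

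$$\delta_u=y_u^{1/d},\qquad \tau_u=\delta_u^{1-d}\ge1 .$$

Then $y_u\tau_u=\delta_u$ and $\sum_u\delta_u=\Phi$. We interpret $\tau_u$ as the length of a time window for $u$, and $\delta_u$ as the detour needed to serve $u$ in that window.

**Proposition 1.** *Every chain $U$ satisfies $\tau(U)\le\Phi$. Conversely, if $z>0$ and $z(U)\le H$ for all chains $U$, then*

$$\Phi\le H^{1/d}\Big(\sum_u z_u^{-\kappa}\Big)^{1-1/d}. \tag{2}$$

*Proof.* The gradient of the objective at $y$ is $\tau/d$. Optimality gives $\tau(U)\le\sum_u\tau_uy_u=\Phi$. For (2), apply Hölder's inequality to $\sum_u(y_uz_u)^{1/d}z_u^{-1/d}$ and use $\sum_uy_uz_u\le H$. □

**Remark 1.** Averaging the $w$ chains of a Dilworth partition, and taking $z=1$ in (2), gives

$$\sqrt n\le nw^{-1/d}\le\Phi\le n^{1-1/d}h^{1/d}\le n. \tag{3}$$

For $d=2$ and a disjoint union of chains of sizes $\lambda_i$, the Cauchy–Schwarz inequality gives $\Phi^2=\sum_i\lambda_i^2$.

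We divide the customers into *classes*

$$Q_j=\{u:2^{-j-1}<\delta_u\le2^{-j}\}=\{u:b^j\le\tau_u<b^{j+1}\},\qquad j\ge0,$$

and let $j(u)$ be the class of $u$.

### 2.2 ... to tours for every placement of the nodes

We use the digit reversal of van der Corput. Let the base-$b$ digits of an integer $k\ge0$, least significant first, select a nested sequence of dyadic subcubes of $[0,1]^{d-1}$, and let $\pi_k$ be their common point. The $k$-th *sweep* is the segment $[0,1]\times\{\pi_k\}$.

Any $b^j$ consecutive integers take all residues modulo $b^j$, so their points $\pi_k$ meet every dyadic cube of side $2^{-j}$. Hence, among any $r\ge1$ consecutive sweeps, one passes within $Cr^{-\kappa}$ of any given point.

**Proposition 2.** *Let $z\ge1$ satisfy $z(U)\le H$ for all chains $U$. For every placement there is a feasible tour of length at most $C(H+\sum_uz_u^{-\kappa})$.*

*Proof.* Let $s_u$ be the largest value of $\sum_{u'\in U}\lceil z_{u'}\rceil$ over chains $U$ of strict predecessors of $u$. Give $u$ the window of sweeps $s_u,\dots,s_u+\lceil z_u\rceil-1$. If $u\prec u'$, the window of $u$ ends before that of $u'$ begins. At most $2H$ sweeps are involved.

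Travel along these sweeps in order, at cost $C$ each, and serve each customer by a detour from the nearest sweep in its window. Shortcutting this walk gives the tour. □

*Proof of Theorem 1a).* Consider nonnegative variables $H$, $s_u$ and $\xi_{uj}$, for $0\le j\le\log_2n$, and write $z_u=\sum_jb^j\xi_{uj}$. Minimize $H+\sum_{u,j}2^{-j}\xi_{uj}$ subject to

$$\sum_j\xi_{uj}=1,\qquad s_u+z_u\le H,\qquad s_u+z_u\le s_{u'}\quad\text{for }(u,u')\in B.$$

By Proposition 1, the choice $\xi_{u,j(u)}=1$ shows that this LP has value at most $3\Phi$. Every solution has $z\ge1$ and $z(U)\le H$ for all chains. By convexity it also has $z_u^{-\kappa}\le\sum_j2^{-j}\xi_{uj}$. Apply the construction of Proposition 2 to an optimal solution. □

## 3 Bounding the length of tours on random points

Dilate space by $\phi^{1/d}$, so that all densities are at most $1$. Condition on the depot and place it at the origin. Fix $T=\varepsilon\Phi$, where $\varepsilon>0$ will be chosen later.

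Let $\Gamma$ be the set of $1$-Lipschitz curves $\gamma:[0,T]\to\mathbb R^d$ with $\gamma(0)=0$. A *schedule* is a vector $t\in[0,T]^n$ with $t_u\le t_{u'}$ whenever $u\prec u'$. A feasible tour of length at most $T$ gives a curve and a schedule with $\gamma(t_u)=X_u$ for all $u$.

We show that most classes force the curve to bend at a scale of their own, and that a short curve cannot bend much at many scales.

### 3.1 From a count of curves and of schedules ...

The first result is a concrete form of the ellipsoid argument in Talagrand (2014, Chapter 4). We give a direct proof.

**Proposition 3.** *Each $\gamma\in\Gamma$ can be assigned numbers $\beta_k(\gamma)\ge0$, $k\ge0$, with $\sum_k\beta_k(\gamma)^2\le C$ and the following property. For all $k$ and $\beta>0$ there is a set of at most $\exp(C2^k)$ curves of $\Gamma$ such that every $\gamma$ with $\beta_k(\gamma)\le\beta$ is within uniform distance $C\beta T2^{-k}$ of one of them.*

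*Proof.* By scaling assume $T=1$. Let $\gamma_i$ interpolate $\gamma$ linearly at the multiples of $2^{-i}$, and let $\gamma_{-1}=0$. The difference $\gamma_i-\gamma_{i-1}$ is determined by the vector $\alpha_i\in\mathbb R^{d2^i}$ of its values at the positive multiples of $2^{-i}$.

The derivatives of these differences are the dyadic martingale differences of $\gamma'$, and the $i$-th has squared $L^2$ norm at least $2^i\|\alpha_i\|_2^2$. Thus $\sum_i2^i\|\alpha_i\|_2^2\le1$. The numbers

$$\beta_k(\gamma)=\max_i\,2^{i/2-|i-k|/8}\,\|\alpha_i\|_2$$

therefore have a bounded sum of squares.

Suppose $\beta_k(\gamma)\le\beta$. Round the entries of $\alpha_i$ towards zero to multiples of $\beta2^{-k-|i-k|/4}$. Two curves with the same roundings are within $C\beta2^{-k}$ of each other, so it suffices to count the roundings and keep one curve for each.

The multipliers at level $i$ form an integer vector of dimension $D=d2^i$. Its squared Euclidean norm, and hence its $\ell_1$ norm, is at most $R=2^{2k-i+3|i-k|/4}$. The number of such vectors is at most

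$$\min\big\{(2e(D+R)/R)^R,\ (2e(D+R)/D)^D\big\}.$$

Its logarithm is at most $C(1+r)2^{k-r/4}$ for $i=k+r$, and at most $C(1+r)2^{k-r}$ for $i=k-r$. These bounds sum over $r\ge0$ to at most $C2^k$. □

We next count the possible visiting times of a class. The count must not involve classes of higher index, which may be far larger. For this reason we define the *waiting time* of $u$ as

$$g_u=t_u-\max\{t_{u'}:u'\prec u,\ j(u')\le j(u)\},$$

where an empty maximum is $0$. Waiting periods along a chain may overlap, but their square roots can still be controlled.

**Proposition 4.** *Every schedule satisfies $\sum_u\delta_u\sqrt{g_u/\tau_u}\le C\sqrt{T\Phi}$.*

*Proof.* Fix a chain $u_1\prec\dots\prec u_r$ and let $\zeta_i=t_{u_i}-t_{u_{i-1}}$, with $t_{u_0}=0$. Let $p(k)$ be the last index $i<k$ with $j(u_i)\le j(u_k)$, or $0$ if there is none. Then

$$\sqrt{g_{u_k}}\le\sum_{p(k)<i\le k}\sqrt{\zeta_i}.$$

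Fix $i$. If $p(k)<i\le k$, then the class of $u_k$ is strictly smaller than those of $u_i,\dots,u_{k-1}$. Such nodes $u_k$ thus lie in distinct classes, none exceeding $j(u_i)$. Their values $\sqrt{\tau_{u_k}}$ sum to at most $C\sqrt{\tau_{u_i}}$. By the Cauchy–Schwarz inequality and Proposition 1,

$$\sum_k\sqrt{\tau_{u_k}g_{u_k}}\le C\sum_i\sqrt{\tau_{u_i}\zeta_i}\le C\sqrt{\Phi T}.$$

Average this over a decomposition of $y$ into chains, and use $y_u=\delta_u/\tau_u$. □

Let $m_j=|Q_j|$, and call $a_j=m_j2^{-j}$ the *weight* of class $j$. It is at least $\delta(Q_j)$. Put $\ell_j=\varepsilon b^j$. The *slot vector* of class $j$ in a schedule is $(\lfloor t_u/\ell_j\rfloor)_{u\in Q_j}$.

**Proposition 5.** *There are families $\mathcal S_j\subseteq\mathbb Z^{Q_j}$, not depending on the points, with $|\mathcal S_j|\le\exp(Cm_j)$ and the following property. In every schedule, the classes $j$ whose slot vector is not in $\mathcal S_j$ have total weight at most $\Phi/4$.*

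*Proof.* Fix $j$. For $u\in Q_0\cup\dots\cup Q_j$ let $\nu_u=\lfloor t_u/\ell_j\rfloor$ and

$$k_u=\nu_u-\max\{\nu_{u'}:u'\prec u,\ j(u')\le j(u)\}.$$

These integers determine $\nu$, by induction along $\prec$. They satisfy $0\le k_u\le1+g_u/\ell_j$, and $\ell_j\ge\varepsilon\tau_u/b$. Let $W_j=\sum_{j(u)\le j}(1+\sqrt{k_u})$. By Proposition 4 and $T=\varepsilon\Phi$,

$$\sum_j2^{-j}W_j\le4\sum_u\delta_u\Big(2+\sqrt{bg_u/(\varepsilon\tau_u)}\Big)\le C_1\Phi .$$

So the classes with $W_j>4C_1m_j$ have total weight at most $\Phi/4$.

Let $\mathcal S_j$ contain the slot vectors arising from all $(k_u)$ with $W_j\le W:=4C_1m_j$. If any exist, the number $D$ of coordinates $k_u$ is at most $W$. Since $\sum_{k\ge0}e^{-\sqrt k}\le3$, there are at most $e^W(3/e)^D\le3^W$ of them. □

### 3.2 ... to the lower bound

For a nonempty class put $k(j)=\lfloor\log_2m_j\rfloor$ and $r_j=\min\{1,\varepsilon^{-\kappa}2^{-j}\}$.

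**Proposition 6.** *There is a constant $c_0>0$ such that, for each nonempty class $j$, the following holds with probability at least $1-e^{-m_j}$. Every $\gamma\in\Gamma$ that visits the points of $Q_j$ at times whose slot vector lies in $\mathcal S_j$ satisfies*

$$\beta_{k(j)}(\gamma)>c_0\,m_jr_j/T. \tag{4}$$

*Proof.* Apply Proposition 3 with $k=k(j)$ and with $\beta$ equal to the right-hand side of (4). We obtain at most $\exp(Cm_j)$ curves and an approximation radius $\rho\le Cc_0r_j$.

If (4) fails, then for one of these curves and one vector in $\mathcal S_j$, each $X_u$, $u\in Q_j$, is within $\rho$ of the part of the curve given by its slot. This part has length at most $\ell_j$, so its neighbourhood has volume at most $C(\ell_j\rho^{d-1}+\rho^d)$. As $\ell_jr_j^{d-1}\le1$ and $r_j\le1$, the volume is at most $Cc_0$ for $c_0\le1$.

By independence and a union bound, the failure probability is at most $\exp(Cm_j)(Cc_0)^{m_j}$. Take $c_0$ small. □

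*Proof of Theorem 1b).* Customers with $\delta_u<\Phi/(8n)$ contribute at most $\Phi/8$ to $\sum_u\delta_u$. So do those with $\tau_u<\Phi/(8h)$, because $\delta_u=y_u\tau_u$ and $\sum_uy_u\le h$. All others satisfy

$$\Phi/(8n)\le\delta_u\le(8h/\Phi)^\kappa .$$

By (3), the ratio of these endpoints is at most $64(hw/n)^\kappa$. Hence some set of at most $C\Lambda$ classes has weight at least $3\Phi/4$.

Discard the classes with $m_j<\Phi/8$, which loses weight at most $\Phi/4$. At most $8n/\Phi\le8\sqrt n$ classes remain. With probability at least $1-8\sqrt n\,e^{-\sqrt n/8}$, the conclusion of Proposition 6 holds for all of them. Assume that it does, and suppose that a feasible tour of length at most $T$ exists.

By Proposition 5, its curve $\gamma$ satisfies (4) for remaining classes of total weight at least $\Phi/4$. Among these classes, keep only the smallest $j$ for each value of $k(j)$. Classes with the same value have sizes within a factor $2$, so we keep at least a third of the weight. Call the resulting set $J$.

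Since $a_j\le m_jr_j(2^{-j}+\varepsilon^\kappa)$, inequality (4) and the Cauchy–Schwarz inequality give

$$\frac\Phi{12}\le CT\sum_{j\in J}\beta_{k(j)}(\gamma)\,(2^{-j}+\varepsilon^\kappa)\le CT\big(1+\varepsilon^\kappa\sqrt\Lambda\big).$$

Thus $1\le C(\varepsilon+\varepsilon^{d/(d-1)}\sqrt\Lambda)$. This is false for $\varepsilon=c\Lambda^{-(d-1)/(2d)}$ with $c$ small. Undoing the dilation proves the bound with the stated probability.

The bound in expectation follows for large $n$. For bounded $n$, use $\Phi\le n$ and $E|X_1-X_0|\ge c\phi^{-1/d}$. □

## 4 Showing that the exponent is best possible

Part a) of Theorem 1 can be tight even when $\Lambda$ is large. For a chain of $n/2$ customers together with $n/2$ unconstrained ones, and uniform points, both $\Phi$ and $E\,\mathrm{OPT}$ have order $n$.

We now approach the other extreme by bending the sweeps instead of making detours. Shifting a line by $\mu$ over a stretch of length $\sigma$ adds only about $\mu^2/\sigma$ to its length. The difficulty is to keep the bent sweeps spread out, so that later classes can still use them.

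### 4.1 The instance and the bent sweeps

Let $L$ be a large integer and put

$$K=2^L,\qquad M=K^4,\qquad A=4L^2,\qquad T=M^K.$$

For $j=1,\dots,K$ put

$$\mu_j=AM^{-j},\qquad \sigma_j=\sqrt K\,\mu_j,\qquad N_j=\lfloor1/(4\sigma_j\mu_j)\rfloor .$$

The order is a disjoint union of chains, with $N_j$ chains of size $M^{K-j}$ at each *level* $j$. By Remark 1,

$$\Phi\ge cTK^{1/4}/L^2,\qquad \log n=\Theta(KL). \tag{5}$$

So Theorem 2 follows once we show that $E\,\mathrm{OPT}=O(T)$.

We draw the points uniformly on the cylinder $[0,1]\times\mathbb R/\mathbb Z$. This is enough, since the map $(s,\theta)\mapsto(s,2\operatorname{dist}(\theta,\mathbb Z))$ is $2$-Lipschitz and produces uniform points in the square.

Divide $\{0,\dots,T-1\}$ into consecutive *$j$-blocks* of $M^j$ indices. The $i$-th $j$-block *owns* the $i$-th customer of every chain of level $j$. Sweep $k$ is now the graph of a function $F_k:[0,1]\to\mathbb R/\mathbb Z$. Initially these functions are independent uniform constants. At stage $j=1,\dots,K$, each sweep $k$ does the following, with fresh randomness of its own.

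1. It forms its *band*, consisting of the points owned by its $j$-block at vertical distance at most $\mu_j$ from its graph.
2. It ranks these points at random. It *pins* a band point if that point outranks all other band points within horizontal distance $\sigma_j$.
3. Let $f$ interpolate linearly the signed vertical offsets of the pins, and be constant beyond the extreme pins. Let $D_k(s)$ be the horizontal distance from $s$ to the nearest pin, divided by $\sigma_j$ and capped at $1$. Without pins, $f=0$ and $D_k=1$. The sweep adds $f+\omega\mu_jD_k$ to $F_k$, where $\omega$ is uniform in $[-1,1]$.

After the stage, the graph passes through its pins. The added function has absolute value at most $2\mu_j$ and slope at most $3/\sqrt K$ in absolute value.

Given the earlier stages, the members of the band, their abscissas and their ranking, the offsets are uniform in $[-\mu_j,\mu_j]$. The added slopes are therefore martingale differences. At the end, $E\int_0^1F_k'(s)^2\,ds\le9$, and each sweep has expected length at most $4$.

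### 4.2 Serving the customers

**Proposition 7.** *For large $L$, each customer is pinned by some sweep with probability at least $1-11/K$.*

*Proof.* Consider a customer of level $j$. Its position $(s,\theta)$ is independent of the sweeps after stage $j-1$, which we now examine.

Call sweep $k$ *loose* at $s$ if $j=1$, or if $D_k(s)\ge1/K$ at stage $j-1$. Pins of that stage are $\sigma_{j-1}$ apart, so each sweep is loose outside a set of measure $4/K$. By symmetry, the probability of being loose at $s$ does not depend on $k$. It is at least $1/2$ outside a set of abscissas of measure $8/K$. Fix such an $s$, and any $\theta$.

The customer's block consists of $M$ blocks of level $j-1$. They are independent, and the law of each is invariant under rotations of the cylinder. In one of them, let $Z$ count the sweeps that are loose at $s$ and have $F_k(s)$ within $\mu_j$ of $\theta$. Rotation invariance gives

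$$EZ\ge\tfrac12M^{j-1}\cdot2\mu_j=A/M.$$

Let $k\ne k'$ belong to this block, and let $i<j$ be the first level at which they share a block. If both are counted by $Z$, then $k$ is loose and their heights at $s$ differ by at most $2\mu_j$. We bound the probability that both are counted by a product of three factors.

- Before stage $i$, the difference of their heights is uniform, and afterwards it changes by at most $5\mu_i$. It must therefore start within $6\mu_i$ of zero, which has probability $12\mu_i$.
- Condition on everything up to the end of stage $j-1$, except the last value $\omega$ of sweep $k$. If $k$ is loose, $F_k(s)$ is uniform on an arc of length at least $2\mu_{j-1}/K$. It falls within $2\mu_j$ of $F_{k'}(s)$ with probability at most $2K/M$.
- The preceding events are rotation invariant. Given them, $F_k(s)$ is within $\mu_j$ of $\theta$ with probability $2\mu_j$.

For given $k$ and $i$ there are at most $M^i$ choices of $k'$. Hence

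$$E[Z(Z-1)]\le M^{j-1}\sum_{i<j}M^i\cdot12\mu_i\cdot\frac{2K}M\cdot2\mu_j\le\frac AM\cdot\frac{48A}{K^2}\le\frac A{2M}.$$

It follows that $P(Z\ge1)\ge EZ-E[Z(Z-1)]\ge A/(2M)$. By Chernoff's bound, the customer lies in the bands of at least $A/4$ sweeps, except with probability $e^{-A/16}$.

Fix $A/4$ such sweeps. In each, the number of other band points within horizontal distance $\sigma_j$ is binomial, with mean at most $4N_j\sigma_j\mu_j\le1$. It reaches $L$ with probability at most $1/L!$. If all these numbers are below $L$, the sweeps pin the customer independently, each with probability at least $1/L$.

The total failure probability is at most

$$8/K+e^{-A/16}+A/L!+e^{-A/(4L)}\le11/K. \qquad\square$$

*Proof of Theorem 2.* For $k=0,\dots,T-1$, travel along the final graph of $F_k$ and then along the straight sweep $k$ of Section 2.2. With the connecting moves, this has expected length $O(T)$.

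A pinned customer of level $j$ is within $2\sum_{i>j}\mu_i\le3AM^{-j-1}$ of the final graph that pinned it. An unpinned one is within $M^{-j}$ of a straight sweep of its block. Serve each customer by the corresponding detour. Every customer is served during its own block, so all precedences hold.

There are at most $TM^j$ customers of level $j$. By Proposition 7, the expected length of the detours is at most

$$\sum_{j=1}^K2T\,(3A/M+11/K)=O(T).$$

The theorem now follows from (5). □

## 5 Consequences for test instances and flow models

In this section all points are independent and uniform, and independent of $B$.

### 5.1 Random precedence constraints

Gouveia et al. (2017) generate $B$ by drawing random pairs $i<j$. We use the binomial version of this rule.

**Theorem 3.** *Let each pair $(i,j)$, $1\le i<j\le n$, belong to $B$ independently with probability $p\ge1/n$. Then $E\,\mathrm{OPT}=\Theta(np^{1/d})$, and the algorithm of Theorem 1 attains this order in expectation.*

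*Proof.* Split the customers into at most $2np$ groups of at most $\lceil1/p\rceil$ consecutive indices. Let $D_u$ be the largest size of a chain that ends at $u$ and lies in its group. Counting directed paths gives $P(D_u>k)\le1/k!$.

Take $z_u=D_u^{-2}$. Every chain has $z$-weight at most $2$ in each group, and $Ez_u^{-\kappa}\le C$. By (2) and Jensen's inequality, $E\Phi\le Cnp^{1/d}$.

For the lower bound, a permutation is feasible with probability $(1-p)^I$, where $I$ is its number of inversions. The expected number of feasible permutations is therefore

$$\prod_{i=1}^n\sum_{k=0}^{i-1}(1-p)^k\le p^{-n}$$

(see Alon et al., 1994). The set of $n$-tuples of vectors in $\mathbb R^d$ with total length at most $T$ has volume $C^nT^{dn}/(dn)!$. So a fixed permutation has length at most $T$ with probability at most $(CT/n)^{dn}$. For small $c$, this gives $P(\mathrm{OPT}\le cnp^{1/d})\le2^{-n}$. □

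For $p<1/n$, monotonicity gives the order $n^{1-1/d}$. In the plane, the order is thus $\sqrt{n+E|B|}$ for every $p$.

As an illustration, take the eleven Euclidean instances in Table 1 of Gouveia et al. (2017), drawn in a square of side $500$. With $n$ and $|B|$ as listed there, the ratio $\mathrm{OPT}/(500\sqrt{n+|B|})$ always lies between $0.84$ and $1.01$.

### 5.2 The strength of the flow models

Let $d=2$. The models use arc variables $x_{ij}\ge0$, and variables $v_i^j\ge0$ indicating that customer $i$ precedes customer $j$. The base model $M_1$ of Gouveia et al. (2017) requires unit in-degree and out-degree, $v_i^j=1$ for $(i,j)\in B$, and

$$v_i^j+v_j^i=1,\qquad x_{ij}\le v_i^j,\qquad v_i^k+v_k^j+v_j^i+x_{ij}\le2 \tag{6}$$

for distinct customers $i,j,k$.

Their strongest model, $M_5$ with node eliminations, adds cut inequalities. Each has the form

$$x(S',S)\ge v_{i_1}^{i_2}+\dots+v_{i_r}^{i_{r+1}}-(r-t),\qquad r\le4,\quad t\le3, \tag{7}$$

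where $x(S',S)$ is the total value of the arcs from $S'$ to $S$. We need only two properties of the disjoint sets $S'$ and $S$:

- each contains $t$ prescribed nodes among $0,i_1,\dots,i_{r+1}$;
- every node outside $S'\cup S$ is among $0,i_1,\dots,i_{r+1}$ or occurs in a pair of $B$.

We also add the path-chain inequalities of Letchford and Salazar-González (2016), in the following form. For each $i\prec j$ there is a unit flow $f^{i,j}$ from $i$ to $j$ that avoids the depot, the predecessors of $i$ and the successors of $j$. These flows satisfy

$$f^{i_1,i_2}+\dots+f^{i_{r-1},i_r}\le x\qquad\text{for every chain }i_1\prec\dots\prec i_r. \tag{8}$$

Let LP denote the bound given by the whole system.

**Theorem 4.** *For independent uniform points in the unit square:*

*a) With the random $B$ of Theorem 3, $E\,\mathrm{OPT}\le C\sqrt{\log(2/p)}\;E\,\mathrm{LP}$. This already holds for $M_1$.*

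*b) For every $B$, $E\,\mathrm{OPT}\le Cn^{1/4}\,E\,\mathrm{LP}$.*

*c) For all large $n$, some disjoint union of chains has $E\,\mathrm{OPT}\ge c\,(n/\log n)^{1/4}\,E\,\mathrm{LP}$.*

*Proof.* a) By (6), $x_{ij}=0$ if $j\prec i$, or if $i\prec k\prec j$ for some $k$. So an arc leaving $i$ can only go to the depot, to a node incomparable with $i$, or to a node that covers $i$.

Put $q=1-p$ and scan the indices above $i$. Once $k-1$ successors of $i$ have been found, the next index fails to be a successor with probability $q^k$. The inequality of arithmetic and geometric means gives $1-q^k\ge pkq^{(k-1)/2}$. The expected number of failures is therefore at most

$$\sum_{k\ge1}\frac{q^k}{1-q^k}\le\frac1p\sum_{k\ge1}\frac{q^{k/2}}k\le\frac{\ln(2/p)}p .$$

The same bound holds for incomparable indices below $i$. The $k$-th node $j$ with $(i,j)\in B$ covers $i$ with probability at most $q^{k-1}$, which adds at most $1/p$ nodes in expectation.

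The expected distance to the nearest of $k$ independent uniform points is at least $c/\sqrt k$. By Jensen's inequality, $E\,\mathrm{LP}\ge cn\sqrt{p/\log(2/p)}$. Compare with Theorem 3.

b) The degree constraints give $E\,\mathrm{LP}\ge c\sqrt n$. Constraint (8) for a longest chain gives $E\,\mathrm{LP}\ge c(h-1)$. By Theorem 1 and (3),

$$\mathrm{OPT}\le C\sqrt{nh}\le Cn^{1/4}(\sqrt n+h).$$

c) Let $m=\lfloor\sqrt{n/(C_0\ln n)}\rfloor$ for a large constant $C_0$, and let $s=n/m^2$. Take $\lfloor n/(200\lambda)\rfloor$ chains of size $\lambda=\lfloor ms/200\rfloor$. The other customers are unconstrained, and we call them *free*. Shortcutting the free customers and applying Theorem 1, with $\Lambda=1$, gives

$$E\,\mathrm{OPT}\ge c\sqrt{n\lambda}\ge cn^{3/4}\log^{1/4}n .$$

It remains to prove $E\,\mathrm{LP}=O(\sqrt{n\log n})$. Divide the square into an $m\times m$ grid. By Chernoff's bound, the following hold with probability at least $1-1/n$:

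- each cell has between $0.9s$ and $1.1s$ free nodes, and at most $s/100$ other nodes;
- each row and each column has at most $s/100$ nodes of any one chain.

The opposite event contributes $O(1)$ to $E\,\mathrm{LP}$, so assume these properties.

*Arc variables.* We define a symmetric $x$. A node that is not free spreads its unit degree equally over the free nodes of its cell. Two free nodes in cells with a common side are joined with value $1/(10s)$. This uses less than half the degree of a free node, which spreads the rest equally over the other free nodes of its cell. All values are $O(1/s)$, and the cost is $O(n/m)=O(\sqrt{n\log n})$.

*Precedence variables.* Within a chain, $v$ follows $\prec$. For a chain node $u$ and a free node $a$, put

$$v_u^a=1-v_a^u=\frac12-\sum_{u'\preceq u}x_{au'}-\sum_{u'\prec u}x_{u'a}.$$

All other values are $1/2$. Thus $v$ lies in $[0.47,0.53]$ on incomparable pairs.

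The constraints (6) are immediate, except for the last one when exactly two of its nodes, $u\prec u'$, are comparable and it contains $v_u^{u'}$. With $a$ the third node, it then follows from $v_u^a-v_{u'}^a\ge x_{au'}+x_{ua}$. This holds by definition if $a$ is free, and both sides vanish otherwise.

*Cut inequalities.* Fix an inequality (7), and let $F$ be the set of free nodes other than $i_1,\dots,i_{r+1}$. Then $F\subseteq S'\cup S$. The arcs between a prescribed node and $F$ have constant value within each cell. The arcs between the parts of $F$ in adjacent cells also have constant value, with total at least $s/20\ge3$ in each direction. Flow can therefore be sent through $F$, spread evenly within each cell, and only the arcs at the prescribed nodes limit its value.

If none of $i_1,\dots,i_{r+1}$ is free, we can send $t$ units from the prescribed nodes of $S'$ to those of $S$, and (7) holds. Otherwise each prescribed node still has capacity at least $0.9$ to and from $F$. Then $x(S',S)\ge0.9t\ge t-0.3$, while the right-hand side of (7) is at most $t-0.47$.

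*Path-chain inequalities.* Send $f^{i,j}$ from $i$ to the free nodes of its cell. Continue along the row of $i$ and then the column of $j$, always spread evenly over free nodes, and finally enter $j$.

In (8), an arc at a chain node is used by at most one flow, which fits exactly. An arc between adjacent cells is used by at most $s/100$ flows. Its load is at most $(s/100)/(0.9s)^2<1/(10s)$. Thus the solution is feasible. □

## 6 Conclusion

We have shown that one concave flow problem in the precedence graph estimates the optimal tour on independent points of bounded density, for every partial order. In the plane the estimate is accurate to a factor $O(\log^{1/4}n)$, and this exponent cannot be lowered. The dual of the flow problem provides time windows from which a tour of that quality is built.

The estimate also puts the computational evidence for flow models in perspective. On uniform planar points, random precedence pairs give an expected optimum within $O(\sqrt{\log n})$ of the expected bound of even the base model. About $\sqrt n$ chains of about $\sqrt n$ customers, mixed with unconstrained customers, give a polynomial gap for the whole system of Section 5.2. Such instances would be a natural test for new inequalities.

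We have not determined the expected optimum up to a constant factor for all orders, nor proved that the exponent $(d-1)/2d$ is best possible for $d\ge3$. We also do not know whether some compact formulation has a polylogarithmic gap on random points for every order.
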